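\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cU}{\mathcal{U}_{ad}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A General Maximum Principle for Neutral Stochastic Functional Differential Systems with Control in the Neutral Term}
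\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of neutral stochastic functional differential equations (NSFDEs) whose neutral term, drift and diffusion all contain the control. The control domain is arbitrary and the cost is of Bolza type. The coefficients are twice differentiable in the state, with the usual bounds on their derivatives. The delays may be time-dependent and random, subject to a nonsingularity condition and a resolvent bound. We compute the first variation of the cost under needle variations, and obtain a pointwise maximum principle in which an excess of Peng's Hamiltonian is summed along the solution of a nonlinear difference equation. For constant delays an integral principle is also proved. An example shows that Peng's inequality in its usual form is false for these systems.
\end{abstract}

\section{Introduction}
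Fix $T>0$ and $\delta>0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\sF,\bP)$, with augmented natural filtration $\{\sF_t\}$, and write $E_t:=E[\,\cdot\,|\sF_t]$.

Our problem is to minimize
$$J(u):=E\Big[\int_0^Tl(t,Y_t,X^t,u(t))\,dt+h(Y)\Big]$$
over controls with values in an arbitrary set $U$, where
\begin{equation}\label{state}
\left\{
\begin{aligned}
&Y(t)=X(t)-g(t,Y_t,X^t,u(t)),\\
&dY(t)=b(t,Y_t,X^t,u(t))\,dt+\sigma(t,Y_t,X^t,u(t))\,dW(t),\quad t\in[0,T],\\
&Y(0)=y_0,\qquad X(t)=\phi(t),\quad t\in[-\delta,0).
\end{aligned}\right.
\end{equation}
Here $X^t$ is the delayed segment of $X$, and $Y_t$ is the path of $Y$ stopped at $t$. If the coefficients do not involve $Y_t$, then \eqref{state} is the NSFDE
$$d\big[X(t)-g(t,X^t,u(t))\big]=b(t,X^t,u(t))\,dt+\sigma(t,X^t,u(t))\,dW(t).$$

Neutral equations describe systems whose present rate of change responds to earlier rates of change. For their deterministic control theory see Kent \cite{Kent}, and see Mordukhovich and Wang \cite{MW} for the formulation as a differential relation coupled with a linear algebraic one. In the stochastic case, Wei \cite{Wei} proved a first-order maximum principle for a convex $U$, a Lagrange cost, and a neutral term that is a contraction and is free of the control; see also \cite{Wei2}. That theorem needs a technical assumption, called (A3) there: the derivatives along the optimal pair must have densities with respect to fixed measures. A controlled neutral term appears in \cite[Remark 5.1]{Wei}, for continuous controls and convex $U$. General costs and nonconvex domains are left open in \cite[Remark 6.2]{Wei}.

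More is known when $g=0$. Peng \cite{Peng} settled the case without delay by means of a second-order adjoint process. First-order principles for path-dependent systems are due to Hu and Peng \cite{HP} and to Liu, Song and Wang \cite{LSW}, and Li and Han \cite{LH} treat a time-varying delay. For nonconvex $U$ and controlled diffusion, the closest results are the following two. Meng, Shi, Wang and Zhang \cite{MSWZ} allow one constant delay in the state and the control, together with an exponential moving average. Guatteri and Masiero \cite{GM} allow integrals of the past state against fixed finite measures. Mean-field and forward-backward versions are in \cite{GMW,Li}. None of these equations is neutral, and we know of no principle of Peng's type for NSFDEs in the literature.

The main obstacle is the control in $g$. A needle variation of length $\eps$ moves $X$ by an amount of order one while it lasts. The neutral term then reproduces this displacement at later times, possibly infinitely often and through its full nonlinearity. Each of these \emph{echoes} can enter the diffusion. Thus the uniform $O(\sqrt\eps)$ estimate of the state, on which Peng's expansion rests, is lost.

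We keep the echoes exactly, by solving the first line of \eqref{state} with $Y$ frozen, and expand only what remains. Our assumptions are (B1)--(B3) of Section 2: nonsingular delays, $C^2$ coefficients with bounds on the derivatives, and a resolvent bound for $g$. Under them we prove the following.

$\bullet$ An exact formula holds for the first variation of $J$, summed over the needles of a fine partition (Propositions \ref{expansion} and \ref{variation}).

$\bullet$ A pointwise maximum principle holds for time-dependent and random delays (Theorem \ref{main}(i)).

$\bullet$ An integral principle holds for constant delays given by any finite measure (Theorem \ref{main}(ii)). If the measure is purely atomic, it says that the optimal control solves a control problem for a difference equation, among the controls that perturb the coefficients boundedly (Corollary \ref{atomic}).

$\bullet$ For the system of \cite{Wei} with $C^2$ data, as specified in Lemma \ref{reduction}, Peng's inequality holds with arbitrary $U$, with a terminal cost, and without (A3) (Corollary \ref{peng}). For $C^1$ data and convex $U$, (A3) can be dropped as well (Proposition \ref{convex}).

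Several tools come from earlier work. The first-order adjoint is obtained by duality, in the spirit of \cite{HP,Wei}. Defining the second-order adjoint through a quadratic form goes back to \cite{DM,FHT}, and it is obtained as a limit of approximations in \cite{GM}. Averaging over random signs is a standard device for bilinear forms. Varying a control simultaneously along an orbit of the delays is familiar from the relaxation of delayed controls; see \cite{RWZ}.

Section 2 contains the notation and the assumptions. Section 3 treats the first-order adjoint equation, and Section 4 constructs the second-order adjoint process. The maximum principle is proved in Section 5. In Section 6 it is compared with Peng's principle by examples.

\section{Preliminaries}

\subsection{Notations}
A prime on a matrix denotes transposition, and $\la\cdot,\cdot\ra$ is the Euclidean inner product of vectors or matrices. Let $\cC:=C([0,T];\bR^n)$ with the supremum norm $\|\cdot\|$, and $y_t:=y(\cdot\wedge t)$. For $a\ge1$, let $\sL^a$ and $\sS^a$ be the spaces of progressive processes and of continuous adapted processes, respectively, for which
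$$\|\theta\|_a^a:=E\int_0^T|\theta(t)|^a\,dt<\infty,\qquad \|\theta\|_{\sS^a}^a:=E\sup_{t\le T}|\theta(t)|^a<\infty .$$
For processes, ``a.e.'' refers to $dt\times d\bP$. The Lebesgue measure of a Borel set $A$ is $|A|$. The symbol $o(|A|)$ is always uniform over Borel sets $A\subset[0,T]$ as $|A|\to0$. A \emph{partition} $\pi$ is a finite Borel partition of $[0,T]$, and $|\pi|:=\max_{A\in\pi}|A|$. Its cells need not be intervals. Constants $C$ may depend on the data, the exponent $a$ and the controls under consideration, but not on $t$, $\omega$, $A$, $\pi$ or the approximation indices.

The delays are described by a finite Borel measure $\lambda$ on $[0,\delta]$ and a random field $\tau(t,r)\in[t-\delta,t]$, which is progressive in $(t,\omega)$ jointly with $r\in[0,\delta]$. We put
$$X^t(r):=X(\tau(t,r)),$$
and regard $X^t$ as an element of $L^1(\lambda;\bR^n)$. The case $\tau(t,r)=t-r$ is called the case of \emph{constant delays}. Let $\bB$ be the separable Banach space $\cC\times L^1(\lambda;\bR^n)$, with elements $z=(y,x)$ and the sum norm. For processes $\eta,\xi$ on $[0,T]$ we write
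$$[\eta,\xi](t):=(\eta_t,\xi^t)\in\bB,$$
where $\xi$ is extended by zero to negative times.

\subsection{The Optimal Control Problem}
Let $U$ be a measurable space, $y_0\in\bR^n$ and $\phi\in L^2(-\delta,0;\bR^n)$. The map
$$(g,b,\sigma,l):[0,T]\times\Omega\times\bB\times U\to\bR^n\times\bR^n\times\bR^{n\times d}\times\bR$$
is progressive in $(t,\omega)$ jointly with $(z,u)$, and $h:\Omega\times\cC\to\bR$ is $\sF_T$-measurable jointly with $y$. We assume the following for a constant $K$ and every $\omega$.

\medskip
(B1) For every Borel set $A\subset[-\delta,T]$, $\int_0^T\lambda\{r:\tau(t,r)\in A\}\,dt\le K|A|$.

\medskip
(B2) The maps $g,b,\sigma,l$ are twice continuously Fr\'echet differentiable in $z$, and so is $h$ in $y$. All second derivatives, and $g_z,b_z,\sigma_z$, are bounded by $K$. Moreover $E[|h(0)|+\|h_y(0)\|^2]<\infty$.

\medskip
(B3) There is a Borel function $\kappa:[0,\delta]\to[0,K]$ such that
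\begin{equation}\label{kappa}
|g(t,y,x,u)-g(t,y,\tilde x,u)|\le\int\kappa(r)|x(r)-\tilde x(r)|\,\lambda(dr).
\end{equation}
For the kernel $\cK(t,A):=\int\kappa(r)\one_A(\tau(t,r))\lambda(dr)$ on $[0,T]$, the resolvent $\cR:=\sum_{i\ge0}\cK^i$ satisfies
$$\cR(t,[0,T])\le K,\qquad\int_0^T\cR(t,A)\,dt\le K|A|.$$

\begin{rmk}
For constant delays, (B1) is automatic, and the resolvent bounds hold whenever $\kappa(0)\lambda(\{0\})<1$. Indeed, $\int e^{-cr}\kappa(r)\lambda(dr)<1$ for large $c$, so $\cR$ is convolution with a measure that is finite on $[0,T]$. Thus $g$ has to be a contraction only in the present value $X(t)$. For general delays, the resolvent bounds follow from (B1) if $t-\tau(t,r)\ge r_0>0$ whenever $\kappa(r)>0$, because $\cK$ is then nilpotent.
\end{rmk}

By Jensen's inequality, $\cR$ is bounded on every $L^a(0,T)$, and $\|[\eta,\xi]\|_a\le C(\|\eta\|_{\sS^a}+\|\xi\|_a)$. For nonnegative functions $v,w$, iteration gives
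\begin{equation}\label{comp}
v\le w+\cK v\quad\Longrightarrow\quad v\le\cR w,
\end{equation}
since $\cK^iv\to0$ wherever $\cR v<\infty$. This holds in the almost everywhere sense if $v$ is integrable, and in the everywhere sense if $v$ is bounded. We shall often use the random measures
$$\mu_t(A):=\one_A(t)+\int\one_{\{\tau(t,r)\ge0\}}\cR(\tau(t,r),A)\,\lambda(dr),\qquad A\subset[0,T].$$
They bound the influence of the times in $A$ on the time $t$. By (B1) and (B3),
\begin{equation}\label{mu}
\mu_t([0,T])\le C,\qquad\int_0^T\mu_t(A)\,dt\le C|A|.
\end{equation}

\begin{lem}\label{est}
Let $F^g,F^b,F^\sigma$ be progressive functions of $(t,\omega,z)$ that vanish at $z=0$ and are $K$-Lipschitz in $z$, and let $F^g$ satisfy \eqref{kappa}. For $a\ge2$, $N\in\sS^a$ and $\gamma\in\sL^a$, the system
\begin{equation}\label{gen}
\left\{\begin{aligned}
\eta(t)&=N(t)+\int_0^tF^b(s,\zeta(s))\,ds+\int_0^tF^\sigma(s,\zeta(s))\,dW(s),\\
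\xi(t)&=\eta(t)+F^g(t,\zeta(t))+\gamma(t),\qquad\zeta=[\eta,\xi],
\end{aligned}\right.
\end{equation}
has a unique solution in $\sS^a\times\sL^a$, and
$$\|\eta\|_{\sS^a}+\|\xi\|_a+\|\zeta\|_a\le C(\|N\|_{\sS^a}+\|\gamma\|_a).$$
If $\gamma=0$, then also $\|\zeta(t)\|\le C\|\eta_t\|$ a.e.
\end{lem}

\begin{proof}
Fix $\eta\in\sS^a$ and put $w(t):=(1+K)\|\eta_t\|+|\gamma(t)|$. The Picard iterates of the second equation, started at zero, satisfy $|\xi_{i+1}-\xi_i|\le\cK^iw$. They converge to a solution, which is unique by \eqref{comp}. Since $\cR(t,\cdot)$ is carried by $[0,t]$,
$$|\xi(t)|\le C\|\eta_t\|+(\cR|\gamma|)(t).$$
If $\tilde\xi$ corresponds to $\tilde\eta$, then \eqref{comp} gives $|\xi(t)-\tilde\xi(t)|\le C\|\eta_t-\tilde\eta_t\|$ a.e. By (B1), null sets of times are not seen by the segments at almost every $t$. Hence $\|\zeta(t)-\tilde\zeta(t)\|\le C\|\eta_t-\tilde\eta_t\|$ a.e. The first equation is therefore a stochastic equation for $\eta$ alone, with nonanticipative coefficients that are Lipschitz in the supremum norm. Picard iteration, with the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities, gives existence, uniqueness and the estimate. For the last assertion take $\tilde\eta=0$.
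\end{proof}

The admissible set $\cU$ is any nonempty set of progressive $U$-valued processes with the following two properties.

$\bullet$ For $u\in\cU$, the processes $g,b,\sigma,\|l_z\|$, evaluated at $(t,0,u(t))$, belong to $\sL^2$, and $l(\cdot,0,u(\cdot))\in\sL^1$.

$\bullet$ If $u,v\in\cU$ and $B$ is a progressive set, the control equal to $u$ on $B$ and to $v$ elsewhere is in $\cU$.

\noindent
The square integrable controls of \cite{Wei} are an example. Apply Lemma \ref{est}, moving into $N$ and $\gamma$ the values of the coefficients at $Y=0$, $X=\phi\one_{[-\delta,0)}$. It shows that \eqref{state} has a unique solution $(Y,X)\in\sS^2\times\sL^2$ for each $u\in\cU$, and $J(u)$ is finite. We write $Z(t):=(Y_t,X^t)$. A control is \emph{optimal} if it minimizes $J$ over $\cU$.

When $g$ contains a measurable control, $X$ is defined only almost everywhere. This is why $X^t$ is taken in $L^1(\lambda)$ and why $h$ acts on $Y$. The next lemma shows that the continuous-path setting of \cite{Wei} is still included.

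\begin{lem}\label{reduction}
Let $\phi$ be continuous on $[-\delta,0]$, and let $X^t=X(t-\cdot)\in C([0,\delta];\bR^n)$. Consider
$$d[X(t)-g^0(t,X^t)]=b^0(t,X^t,u(t))\,dt+\sigma^0(t,X^t,u(t))\,dW(t),\qquad X=\phi\ \text{ on }[-\delta,0],$$
with cost $E[\int_0^Tl^0(t,X^t,u(t))dt+h^0(X)]$, under measurability and integrability conditions as above. Suppose that all the coefficients are $C^2$ in the path, with bounded first and second derivatives. Suppose also that $g^0$ is continuous in $t$, that $\|g^0_x\|\le\kappa_0<1$, that $g^0_{xx}(t,\cdot)$ is continuous uniformly in $t$, and that $g^0(\cdot,0)\in\sS^2$. Then the problem can be written in the form \eqref{state}, with $g=0$ and with (B1)--(B3) in force.
\end{lem}

\begin{proof}
Let $\cC_0:=\{x\in\cC:x(0)=0\}$, whose elements are extended by zero to negative times, and let $\tilde\phi:=\phi(\cdot\wedge0)$. For fixed $\omega$ define $G:\cC_0\to\cC_0$ by
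$$G(x)(t):=g^0(t,(\tilde\phi+x)^t)-g^0(0,\tilde\phi^0).$$
The segments of a continuous path form a compact set, so Taylor's formula for $g^0$ holds along them uniformly in $t$. Hence $G$ is $C^2$, with $\|G_x\|\le\kappa_0$ and bounded $G_{xx}$. By the contraction principle and the inverse function theorem, $\Psi:=(I-G)^{-1}$ is $C^2$. Its derivatives $\Psi_x=(I-G_x)^{-1}$ and $\Psi_{xx}=\Psi_xG_{xx}(\Psi_x\cdot,\Psi_x\cdot)$ are bounded by deterministic constants.

Put $\Gamma(y):=\tilde\phi+\Psi(y-y(0))$. Picard iteration shows that $\Gamma(y)^t$ is progressive and depends on $y$ only through $y_t$, and that $E\|\Gamma(0)\|^2<\infty$. With $y_0:=\phi(0)-g^0(0,\tilde\phi^0)$, the relation $Y(t)=X(t)-g^0(t,X^t)$ is equivalent to $X=\Gamma(Y)$. It remains to take $f(t,y,x,u):=f^0(t,\Gamma(y)^t,u)$ for $f=b,\sigma,l$, and $h:=h^0\circ\Gamma$.
\end{proof}

\section{Adjoint Equation}
Fix $\bar u\in\cU$, not necessarily optimal, with state $(\bar Y,\bar X)$. Fix also a progressive version of $\bar Z$ that is defined everywhere. We write $\bar f(t):=f(t,\bar Z(t),\bar u(t))$ and $\bar h:=h(\bar Y)$, and similarly for derivatives. For $\alpha,\beta,\gamma\in\sL^2$, the linearized system is
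\begin{equation}\label{lin}
\left\{\begin{aligned}
&d\eta=(\bar b_z\zeta+\alpha)\,dt+(\bar\sigma_z\zeta+\beta)\,dW,\qquad\eta(0)=0,\\
&\xi=\eta+\bar g_z\zeta+\gamma,\qquad\zeta=[\eta,\xi].
\end{aligned}\right.
\end{equation}
Given processes $p,q,m$ with values in $\bR^n,\bR^{n\times d},\bR^n$, define the Hamiltonian
$$H(t,z,u):=l(t,z,u)+\la p(t),b(t,z,u)\ra+\la q(t),\sigma(t,z,u)\ra+\la m(t),g(t,z,u)\ra.$$

\begin{defn}
A triple $(p,q,m)\in\sL^2$ solves the \emph{adjoint equation} if
\begin{equation}\label{adj}
E\Big[\bar h_y\eta+\int_0^T\big(\bar H_z[\eta,\xi]+\la m,\eta-\xi\ra\big)dt\Big]=E\int_0^T\big(\la p,\alpha_0\ra+\la q,\beta_0\ra\big)dt
\end{equation}
for all $\alpha_0,\beta_0,\xi\in\sL^2$, where $\eta=\int_0^\cdot\alpha_0\,ds+\int_0^\cdot\beta_0\,dW$.
\end{defn}

\begin{prop}\label{dual}
The adjoint equation has exactly one solution. For every solution of \eqref{lin},
\begin{equation}\label{duality}
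E\Big[\bar h_y\eta+\int_0^T\bar l_z\zeta\,dt\Big]=E\int_0^T\big(\la p,\alpha\ra+\la q,\beta\ra+\la m,\gamma\ra\big)dt.
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{est}, the left side of \eqref{duality} is a bounded linear functional of $(\alpha,\beta,\gamma)\in\sL^2$. The Riesz theorem gives exactly one triple satisfying \eqref{duality}. The relations
$$\alpha_0=\bar b_z\zeta+\alpha,\qquad\beta_0=\bar\sigma_z\zeta+\beta,\qquad\xi-\eta=\bar g_z\zeta+\gamma$$
define a bijection between the triples $(\alpha,\beta,\gamma)$ and $(\alpha_0,\beta_0,\xi)$, again by Lemma \ref{est}. Substituting them turns \eqref{adj} into \eqref{duality}.
\end{proof}

\begin{rmk}\label{weiadj}
For constant delays, let $\bar H_x(t,\cdot)\in L^\infty(\lambda)$ represent the derivative in $x$. Taking $\eta=0$ in \eqref{adj} gives
$$m(t)=E_t\int\one_{\{t+r\le T\}}\bar H_x(t+r,r)\,\lambda(dr).$$
Suppose in addition that $h=0$ and that the coefficients do not involve $y$. Write $m(s)=Em(s)+\int_0^s\tilde m(s,t)\,dW(t)$. Taking $\xi=0$ gives
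$$p(t)=E_t\int_t^Tm(s)\,ds,\qquad q(t)=\int_t^T\tilde m(s,t)\,ds.$$
These three relations are the conditional form of the Volterra type adjoint equation of \cite{Wei}.
\end{rmk}

From now on $(p,q,m)$ is a fixed finite version of this solution, and $\rho:=1+|p|+|q|+|m|\in\sL^2$. Note that $\|H_{zz}\|\le C\rho$.

\begin{lem}\label{exact}
Let $v\in\cU$, with corresponding processes $Y$ and $Z$. Then
$$J(v)-J(\bar u)=E\int_0^T\big[H(t,Z,v)-\bar H-\bar H_z(Z-\bar Z)\big]dt+E\big[h(Y)-\bar h-\bar h_y(Y-\bar Y)\big].$$
\end{lem}

\begin{proof}
The difference of the two states solves \eqref{lin}, where $\alpha,\beta,\gamma$ are the remainders $f(t,Z,v)-\bar f-\bar f_z(Z-\bar Z)$ for $f=b,\sigma,g$. Add the corresponding remainders of $l$ and $h$ to both sides of \eqref{duality}.
\end{proof}

\section{Existence of the Second-Order Adjoint Process}
The Hessians here are bilinear forms on a path space, and we assume no kernel representation for them. We construct the second-order adjoint from the response of the linearized system to short ramps.

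For $N\in\sS^4$, let $\eta[N]$ and $\zeta[N]$ be given by \eqref{gen} with $F^f(t,z)=\bar f_z(t)z$ and $\gamma=0$. Define the symmetric random bilinear form
$$Q(N,\tilde N):=\bar h_{yy}(\eta[N],\eta[\tilde N])+\int_0^T\bar H_{zz}(t)\big(\zeta[N](t),\zeta[\tilde N](t)\big)dt.$$
With $\rho_0:=\int_0^T\rho\,dt\in L^2(\Omega)$, Lemma \ref{est} gives
\begin{equation}\label{Qb}
|Q(N,\tilde N)|\le C\rho_0\|\eta[N]\|\,\|\eta[\tilde N]\|,\qquad E|Q(N,\tilde N)|\le C\|N\|_{\sS^4}\|\tilde N\|_{\sS^4}.
\end{equation}
For $k\ge2$ let $t_i:=iT/k$. For $1\le i<k$, let $\chi_i$ equal $0$ on $[0,t_i]$ and $1$ on $[t_{i+1},T]$, and be linear in between. Define random $n\times n$ matrices $Q_{ij}$ by $e'Q_{ij}\tilde e=Q(\chi_ie,\chi_j\tilde e)$ for $e,\tilde e\in\bR^n$. Put
$$P^k(t):=E_t[Q_{ii}]\quad\text{for }t\in[t_{i-1},t_i),\ 1\le i<k,\qquad P^k(t):=0\quad\text{for }t\ge t_{k-1}.$$

\begin{lem}\label{small}
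Let $w\in\sL^2$, and let $V_A$ be random variables with $E|V_A|^2\le C|A|$. Then
$$E\Big[|V_A|\int_0^T|w(t)|\mu_t(A)\,dt\Big]=o(|A|).$$
\end{lem}

\begin{proof}
By \eqref{mu} and two applications of the Cauchy--Schwarz inequality, the left side is at most $C|A|\big(E\int_0^T|w|^2\mu_t(A)dt\big)^{1/2}$. For every $c>0$, the last expectation is at most $Cc^2|A|+CE\int_0^T|w|^2\one_{\{|w|>c\}}dt$. Let $|A|\to0$ and then $c\to\infty$.
\end{proof}

\begin{thm}\label{second}
Assume (B1)--(B3). There is a symmetric matrix process $P\in\sL^2$ such that $\|P^k-P\|_1\le Ck^{-1/4}$. Let $\theta_A$ be progressive $\bR^{n\times d}$-valued processes, indexed by the Borel sets $A\subset[0,T]$, with $|\theta_A(t)|\le C\mu_t(A)$. Put $M_A:=\int_0^\cdot\theta_A\,dW$. Then
\begin{equation}\label{diag}
\lim_{|\pi|\to0}\ \sum_{A\in\pi}\Big|EQ(M_A,M_A)-E\int_0^T\la P\theta_A,\theta_A\ra\,dt\Big|=0.
\end{equation}
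\end{thm}

\begin{proof}
\textbf{Step 1}: Bounds for $P^k$. The solution driven by $\chi_ie$ vanishes on $[0,t_i]$. If $V$ is an $\sF_{t_i}$-measurable scalar with all moments, uniqueness therefore gives
\begin{equation}\label{factor}
\eta[V\chi_ie]=V\eta[\chi_ie],\qquad\zeta[V\chi_ie]=V\zeta[\chi_ie].
\end{equation}
Taking indicators for $V$ and using Lemma \ref{est}, we get $E_{t_i}\|\eta[\chi_ie]\|^4\le C|e|^4$. By \eqref{Qb}, $|P^k(t)|\le C(E_t\rho_0^2)^{1/2}$, so $(P^k)$ is bounded in $\sL^2$. Since $\eta[\chi_ie]\in\sS^{12}$, we also have $Q_{ij}\in L^{3/2}(\Omega)$.

\textbf{Step 2}: A fixed grid. Define the adapted interpolation
$$\Pi_kN:=\sum_{i=1}^{k-1}\chi_i\,\big(N(t_i)-N(t_{i-1})\big).$$
We claim that, for fixed $k$,
\begin{equation}\label{fixed}
EQ(\Pi_kM_A,\Pi_kM_A)=E\int_0^T\la P^k\theta_A,\theta_A\ra\,dt+o(|A|).
\end{equation}
By \eqref{factor}, the left side is a finite sum of terms $E[\Theta L(T)\tilde L(T)]$. Here $\Theta$ is an entry of some $Q_{ij}$, $L=\int_0^\cdot v\,dW$ and $\tilde L=\int_0^\cdot\tilde v\,dW$, where $v$ is a row of $\theta_A\one_{[t_{i-1},t_i)}$ and $\tilde v$ is a row of $\theta_A\one_{[t_{j-1},t_j)}$. By It\^o's formula,
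$$L(T)\tilde L(T)=\int_0^T\la v,\tilde v\ra\,dt+I_A,\qquad I_A:=\int_0^T(L\tilde v+\tilde Lv)\,dW.$$
The time integrals vanish for $i\ne j$. Those with $i=j$ add up, after conditioning on $\sF_t$, to the first term on the right of \eqref{fixed}.

By \eqref{mu} and BDG, $\|L\|_{\sS^6}+\|\tilde L\|_{\sS^6}\le C|A|^{1/2}$, so $\|I_A\|_{L^3(\Omega)}\le C|A|$. Let $\Theta_0$ be bounded and $\sF_T$-measurable, and write $\Theta_0=E\Theta_0+\int_0^Tw\,dW$ with $w\in\sL^2$. Lemma \ref{small} gives
$$|E[\Theta_0I_A]|\le CE\Big[(\|L\|+\|\tilde L\|)\int_0^T|w|\mu_t(A)\,dt\Big]=o(|A|).$$
Moreover $|E[(\Theta-\Theta_0)I_A]|\le C|A|\,\|\Theta-\Theta_0\|_{L^{3/2}(\Omega)}$, and this norm can be made arbitrarily small. This proves \eqref{fixed}.

\textbf{Step 3}: The interpolation error. Let $N$ be a Brownian integral whose integrand is bounded by $C$. The norm $\|N-\Pi_kN\|$ is at most twice the largest oscillation of $N$ on a grid interval. By BDG,
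\begin{equation}\label{interp}
E\|N-\Pi_kN\|^4\le Ck\cdot k^{-2}=Ck^{-1}.
\end{equation}
Fix a partition $\pi$ and signs $s_A\in\{-1,1\}$. For a further choice of signs $\eps_A$, put
$$N:=\sum_{A\in\pi}\eps_AM_A,\qquad\tilde N:=\sum_{A\in\pi}\eps_As_AM_A.$$
Both integrands are bounded by $C\sum_A\mu_t(A)\le C$. Thus \eqref{Qb} and \eqref{interp} give
$$|EQ(N,\tilde N)-EQ(\Pi_kN,\Pi_k\tilde N)|\le Ck^{-1/4}.$$
Averaging over all $(\eps_A)$ removes the terms that involve two different cells. Choosing $s_A$ as the sign of the remaining term, we obtain
$$\sum_{A\in\pi}\big|EQ(M_A,M_A)-EQ(\Pi_kM_A,\Pi_kM_A)\big|\le Ck^{-1/4}.$$
Together with \eqref{fixed}, this yields
\begin{equation}\label{limsup}
\limsup_{|\pi|\to0}\sum_{A\in\pi}\Big|EQ(M_A,M_A)-E\int_0^T\la P^k\theta_A,\theta_A\ra\,dt\Big|\le Ck^{-1/4}.
\end{equation}

\textbf{Step 4}: Convergence. Apply \eqref{limsup}, for two indices $k$ and $j$, to $\theta_A=\one_A\theta$, where $\theta$ is progressive and $|\theta|\le1$. This gives
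$$\Big|E\int_0^T\la(P^k-P^j)\theta,\theta\ra\,dt\Big|\le C(k^{-1/4}+j^{-1/4}),$$
with $C$ independent of $\theta$. Fix a unit vector $e$, and let $B$ be $\{e'(P^k-P^j)e>0\}$ or its complement. Let $\theta$ have first column $\one_Be$ and all other columns zero. We obtain $\|e'(P^k-P^j)e\|_1\le C(k^{-1/4}+j^{-1/4})$. By polarization, $P^k$ converges in $\sL^1$ at the stated rate. The limit $P$ is in $\sL^2$ by Step 1 and Fatou's lemma.

Finally, for a general family we have $\sum_{A\in\pi}|\theta_A|^2\le C$. Replacing $P^k$ by $P$ in \eqref{limsup} therefore changes the sum by at most $Ck^{-1/4}$. Letting $k\to\infty$ proves \eqref{diag}.
\end{proof}

We call $P$ the \emph{second-order adjoint process}, and fix a finite version of it. Like $(p,q,m)$, it depends only on the data and on $\bar u$.

\section{Maximum Principle}
Call $u\in\cU$ \emph{comparable} with $\bar u$ if the process
$$\sum_{f=g,b,\sigma}|f(t,\bar Z(t),u(t))-\bar f(t)|+\|l_z(t,\bar Z(t),u(t))-\bar l_z(t)\|$$
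is bounded. Any admissible control becomes comparable when it is replaced by $\bar u$ on the set where this process exceeds a given level. These sets decrease to the empty set as the level grows.

Fix a comparable $u$. For a Borel set $A\subset[0,T]$, let $u_A$ equal $u$ on $A$ and $\bar u$ elsewhere. The echoes of this variation are described by the \emph{frozen equation}
\begin{equation}\label{frozen}
D_A(t)=g\big(t,\bar Z(t)+\Delta_A(t),u_A(t)\big)-\bar g(t),\qquad\Delta_A:=[0,D_A].
\end{equation}
We solve it for \emph{every} $(t,\omega)$, so that it carries information even when $A$ is a single point. Write $f^A(t):=f(t,\bar Z(t)+\Delta_A(t),u_A(t))-\bar f(t)$, and define the \emph{excess}
\begin{equation}\label{excess}
\cE_A(t):=H^A(t)-\bar H_z(t)\Delta_A(t)+\tfrac12\la P(t)\sigma^A(t),\sigma^A(t)\ra.
\end{equation}

\begin{lem}\label{echo}
Equation \eqref{frozen} has a unique solution with bounded Borel paths, and this solution is progressive. There is $\rho_1\in\sL^1$ such that, for all $A$ and $(t,\omega)$,
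\begin{equation}\label{eb}
\|\Delta_A(t)\|+|b^A(t)|+|\sigma^A(t)|\le C\mu_t(A),\qquad|\cE_A(t)|\le\rho_1(t)\mu_t(A)^2.
\end{equation}
At a fixed $(t,\omega)$, if $\mu_t(A_k\triangle A)\to0$, then $\cE_{A_k}(t)\to\cE_A(t)$.
\end{lem}

\begin{proof}
The successive differences of the Picard iterates started at zero are bounded by $C\cK^i\one_A$. So the iterates converge everywhere to a progressive solution with $|D_A(t)|\le C\cR(t,A)$. Uniqueness follows from \eqref{comp}. The first bound in \eqref{eb} follows from the definition of $\mu_t$, the Lipschitz property and comparability.

If $t\notin A$, Taylor's formula gives $|\cE_A|\le C(\rho+|P|)\mu_t(A)^2$. If $t\in A$, then $\mu_t(A)\ge1$. In that case we expand around $(\bar Z,u)$ and use $\|H_z(t,\bar Z,u)-\bar H_z\|\le C\rho$. In both cases the second bound holds with $\rho_1:=C(\rho+|P|+|l(t,\bar Z,u)-\bar l|)$.

For two sets $A$ and $B$ we have $|D_A-D_B|\le C\one_{A\triangle B}+\cK|D_A-D_B|$. Hence $\|\Delta_A(t)-\Delta_B(t)\|\le C\mu_t(A\triangle B)$ by \eqref{comp}. Also $u_A(t)=u_B(t)$ as soon as $\mu_t(A\triangle B)<1$. This gives the last assertion.
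\end{proof}

The next result reduces the variation of the cost to the frozen equation.

\begin{prop}\label{expansion}
Assume (B1)--(B3), and let $u$ be comparable with $\bar u\in\cU$. Then
$$\lim_{|\pi|\to0}\ \sum_{A\in\pi}\Big|J(u_A)-J(\bar u)-E\int_0^T\cE_A(t)\,dt\Big|=0.$$
\end{prop}

\begin{proof}
\textbf{Step 1}: The state. Let $(Y_A,X_A)$ and $Z_A$ correspond to $u_A$, and put
$$\eta_A:=Y_A-\bar Y,\qquad\xi_A:=X_A-\bar X-D_A,\qquad\zeta_A:=[\eta_A,\xi_A],\qquad M_A:=\int_0^\cdot\sigma^A\,dW.$$
Then $Z_A=\bar Z+\Delta_A+\zeta_A$. Because $D_A=g^A$, the pair $(\eta_A,\xi_A)$ solves \eqref{gen} with $\gamma=0$, $N=\int_0^\cdot b^Ads+M_A$ and
$$F^f(t,z)=f(t,\bar Z+\Delta_A+z,u_A)-f(t,\bar Z+\Delta_A,u_A).$$
By \eqref{mu}, \eqref{eb} and Lemma \ref{est}, for every $a\ge2$,
\begin{equation}\label{half}
\|\eta_A\|_{\sS^a}+\|M_A\|_{\sS^a}\le C|A|^{1/2},\qquad\|\zeta_A(t)\|\le C\|\eta_A\|\quad\text{a.e.}
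\end{equation}
For $f=g,b,\sigma$ let $e^f:=F^f(t,\zeta_A)-\bar f_z\zeta_A$. By (B2), $|e^f|\le C\|\zeta_A\|(\mu_t(A)+\|\zeta_A\|)$. Hence
$$\|e^f\|_4^4\le CE\big[|A|\,\|\eta_A\|^4+\|\eta_A\|^8\big]\le C|A|^3.$$
The difference between $(\eta_A,\xi_A)$ and the linear response to $M_A$ solves the linear version of \eqref{gen}, with $\gamma=e^g$ and $N=\int_0^\cdot(b^A+e^b)ds+\int_0^\cdot e^\sigma dW$. Since $\int_0^T|b^A|dt\le C|A|$, Lemma \ref{est} gives
\begin{equation}\label{threeq}
\|\eta_A-\eta[M_A]\|_{\sS^4}+\|\zeta_A-\zeta[M_A]\|_4\le C|A|^{3/4}.
\end{equation}

\textbf{Step 2}: The cost. Apply Lemma \ref{exact} with $v=u_A$. Its integrand equals
\begin{multline*}
\big[H^A-\bar H_z\Delta_A\big]+\big[H_z(t,\bar Z+\Delta_A,u_A)-\bar H_z\big]\zeta_A\\
+\int_0^1(1-c)H_{zz}(t,\bar Z+\Delta_A+c\zeta_A,u_A)(\zeta_A,\zeta_A)\,dc.
\end{multline*}
The second term is bounded by $C\rho\,\mu_t(A)\|\eta_A\|$. By Lemma \ref{small} it contributes $o(|A|)$.

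For the third term, put
$$w_A(t):=\int_0^1\|H_{zz}(t,\bar Z+\Delta_A+c\zeta_A,u_A)-\bar H_{zz}\|\,dc\le C\rho(t).$$
Along a sequence of sets with summable measures, at almost every $(t,\omega)$ we have $\Delta_A\to0$, $\zeta_A\to0$, and eventually $u_A=\bar u$. So $\|w_A\|_2\to0$ along it, by dominated convergence. Every sequence with $|A|\to0$ has such a subsequence. Hence $\|w_A\|_2\to0$ uniformly as $|A|\to0$. Replacing the third term by $\frac12\bar H_{zz}(\zeta_A,\zeta_A)$ therefore causes an error of at most $\|w_A\|_2\|\zeta_A\|_4^2=o(|A|)$. In the same way, the terminal term equals $\frac12E\bar h_{yy}(\eta_A,\eta_A)+o(|A|)$.

By \eqref{half}, \eqref{threeq} and H\"older's inequality, replacing $(\eta_A,\zeta_A)$ by $(\eta[M_A],\zeta[M_A])$ in these two quadratic terms costs at most $C|A|^{5/4}$. We arrive at
$$J(u_A)-J(\bar u)=E\int_0^T\big[H^A-\bar H_z\Delta_A\big]dt+\tfrac12EQ(M_A,M_A)+o(|A|).$$
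The absolute remainders, summed over $A\in\pi$, tend to zero. Theorem \ref{second} with $\theta_A=\sigma^A$ completes the proof.
\end{proof}

We now let the cells shrink to the level sets of a function.

\begin{prop}\label{variation}
In the setting of Proposition \ref{expansion}, let $\vartheta:[0,T]\to[0,T]$ be a Borel map whose level sets $L_c:=\vartheta^{-1}(c)$ are all Lebesgue null. Let $\pi_k$ be the inverse image under $\vartheta$ of the $k$-th dyadic partition of $[0,T]$. Then
\begin{equation}\label{first}
\lim_{k\to\infty}\sum_{A\in\pi_k}\big[J(u_A)-J(\bar u)\big]=E\int_0^T\sum_c\cE_{L_c}(t)\,dt.
\end{equation}
The inner sum has at most countably many nonzero terms, and $\sum_c|\cE_{L_c}|\le C\rho_1$. In particular, the right side of \eqref{first} is nonnegative if $\bar u$ is optimal.
\end{prop}

\begin{proof}
The image of Lebesgue measure under $\vartheta$ has no atoms, so $|\pi_k|\to0$. By \eqref{mu} and \eqref{eb}, both $\sum_{A\in\pi_k}|\cE_A|$ and $\sum_c|\cE_{L_c}|$ are at most $C\rho_1$. By Proposition \ref{expansion} and dominated convergence, it suffices to show that $\sum_{A\in\pi_k}\cE_A(t)\to\sum_c\cE_{L_c}(t)$ at each $(t,\omega)$.

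Given $\eps>0$, let $F$ be the finite set of those $c$ with $\mu_t(L_c)\ge\eps$. Every point of $[0,T]$ has a neighbourhood $V$ with $\mu_t(\vartheta^{-1}(V\setminus F))<2\eps$. By compactness, for large $k$ each cell that comes from a dyadic interval missing $F$ has $\mu_t$-measure less than $2\eps$. By \eqref{eb}, these cells contribute at most $C\eps\rho_1(t)$ in total. The same bound holds for the levels $c\notin F$. For large $k$ the remaining cells correspond one-to-one to the points $c\in F$, and they decrease to $L_c$. Their excesses converge to $\cE_{L_c}(t)$ by Lemma \ref{echo}. Let $\eps\to0$.
\end{proof}

Two more objects are needed to state the theorem. The first is the \emph{echo kernel} $\cN(s,dt)$, which counts the times $t$ that can be reached from the instant $s$. It is any random kernel such that
\begin{equation}\label{N}
E\int_0^T\sum_sF(s,t)\,dt=E\int_0^T\!\!\int_{[s,T]}F(s,t)\,\cN(s,dt)\,ds
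\end{equation}
for all jointly measurable random $F\ge0$ that vanish where $\mu_t(\{s\})=0$.

Such a kernel exists. Shrinking dyadic intervals to $s$ shows that $\mu_t(\{s\})$ and $\cE_{\{s\}}(t)$ are jointly measurable in $(\omega,s,t)$. The functional $F\mapsto E\int_0^T\sum_s\mu_t(\{s\})F(s,t)\,dt$ is a finite measure. By \eqref{mu}, its $(\omega,s)$-marginal is at most $C\,d\bP\,ds$. Disintegrate it with respect to $d\bP\,ds$, and divide by $\mu_t(\{s\})$.

The second object is used for constant delays. Let $\Lambda$ be the set of atoms of $\lambda$, and let $\hat D$ be the bounded solution of
\begin{equation}\label{hatD}
\hat D(t)=g\big(t,\bar Z(t)+\hat\Delta(t),u(t)\big)-\bar g(t),\qquad\hat\Delta(t):=(0,\one_\Lambda\hat D^t),
\end{equation}
with $\hat D=0$ at negative times. It exists and is unique as in Lemma \ref{echo}. Define $\hat\cE(t)$ by \eqref{excess}, with $(\hat\Delta,u)$ in place of $(\Delta_A,u_A)$.

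\begin{thm}\label{main}
Assume (B1)--(B3). Let $\bar u$ be optimal, and let $u\in\cU$ be comparable with $\bar u$.

{\rm(i)} For almost every $s\in[0,T]$, almost surely,
\begin{equation}\label{MP}
E_s\int_{[s,T]}\cE_{\{s\}}(t)\,\cN(s,dt)\ge0.
\end{equation}
For constant delays, let $S$ be the set of finite sums of elements of $\Lambda$, including $0$. Then \eqref{MP} reads
\begin{equation}\label{MPc}
E_s\sum_{r\in S,\ s+r\le T}\cE_{\{s\}}(s+r)\ge0.
\end{equation}

{\rm(ii)} For constant delays we have in addition
\begin{equation}\label{MPi}
E\int_0^T\hat\cE(t)\,dt\ge0.
\end{equation}
\end{thm}

\begin{proof}
(i) Let $B$ be a progressive set, and replace $u$ by $\bar u$ outside $B$. The new control is comparable. Since \eqref{frozen} is solved path by path, $\cE_{\{s\}}(t)$ is replaced by $\one_B(s)\cE_{\{s\}}(t)$. Proposition \ref{variation} with $\vartheta(t)=t$, followed by \eqref{N}, gives
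$$E\int_0^T\one_B(s)\int_{[s,T]}\cE_{\{s\}}(t)\,\cN(s,dt)\,ds\ge0,$$
and the integral converges absolutely. Take for $B$ the set where a progressive version of the left side of \eqref{MP} is negative. It follows that this set is null.

For constant delays, $\mu_t$ is the image under $r\mapsto t-r$ of a measure on $[0,t]$, namely the unit mass at $0$ plus $\lambda*\sum_{i\ge0}(\kappa\lambda)^{*i}$. A convolution with an atomless factor has no atoms. So all atoms of $\mu_t$ lie in $t-S$. By translation invariance, the counting measure on $(s+S)\cap[0,T]$ satisfies \eqref{N}. This gives \eqref{MPc}.

(ii) We use the following theorem \cite{OW,CFW}. If a countable amenable group acts nonsingularly on a standard $\sigma$-finite measure space, then, on an invariant conull Borel set, its orbit relation is an increasing union of Borel equivalence relations with finite classes.

Apply it to the countable abelian group $G\subset\bR$ generated by $\Lambda$, acting on $\bR$ by translations. For $t\in[0,T]$ in the conull set, let $\vartheta_k(t)$ be the least point of $[0,T]$ in the $k$-th class of $t$. For the other $t$, put $\vartheta_k(t):=t$. These maps are Borel because $G$ is countable, and their level sets are finite. Proposition \ref{variation} gives
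\begin{equation}\label{level}
E\int_0^T\sum_c\cE_{\vartheta_k^{-1}(c)}(t)\,dt\ge0.
\end{equation}
Let $O_t:=(t+G)\cap[0,T]$. This set contains every atom of $\mu_t$. For almost every $t$, the level set $L^k$ of $\vartheta_k$ through $t$ increases to $O_t$, so $\cE_{L^k}(t)\to\cE_{O_t}(t)$ by Lemma \ref{echo}. The other level sets are finite, so their $\mu_t$-measures add up to at most $\mu_t(O_t\setminus L^k)$. By \eqref{eb}, their total contribution is at most $\rho_1(t)\mu_t(O_t\setminus L^k)^2$, which tends to zero. Dominated convergence in \eqref{level} yields $E\int_0^T\cE_{O_t}(t)\,dt\ge0$.

It remains to identify $\cE_{O_t}(t)$. Write $O=O_t$ and fix $s\in[0,T]$. Since $O$ is countable, $\one_O(s-r)=0$ for $\lambda$-almost every $r\notin\Lambda$. For $r\in\Lambda$ with $r\le s$, we have $\one_O(s-r)=\one_O(s)$. Hence
$$(\one_O\hat D)^s=\one_O(s)\,\one_\Lambda\hat D^s\quad\text{in }L^1(\lambda;\bR^n).$$
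Thus $\one_O\hat D$ solves \eqref{frozen} with $A=O$. By uniqueness, $\Delta_O(t)=\hat\Delta(t)$, and so $\cE_O(t)=\hat\cE(t)$.
\end{proof}

\begin{rmk}
The quantity $\cE_{\{s\}}$ depends on $u$ only through $u(s)$. So, after the truncation described at the start of this section, \eqref{MP} tests the values of every admissible control. For variable delays, $\cN$ carries Jacobian weights. Suppose for instance that $X^t$ consists of $X(t)$ and $X(\theta(t))$, where $\theta$ is $C^1$, $\dot\theta>0$ and $t-\delta\le\theta(t)<t$. A change of variables in \eqref{N} shows that $\cN(s,\cdot)$ can be taken to give mass $\frac{d}{ds}\theta^{-i}(s)$ to each iterate $\theta^{-i}(s)$, $i\ge0$, that is defined in $[0,T]$.
\end{rmk}

When all delays are discrete, the multiplier $m$ drops out of \eqref{MPi}. There may be infinitely many delays, and they need not be commensurate.

\begin{cor}\label{atomic}
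Assume (B1)--(B3), with constant delays and a purely atomic $\lambda$. Then an optimal $\bar u$ minimizes, among the controls comparable with it, the functional
$$E\int_0^T\Big[l+\la p,b\ra+\la q,\sigma\ra+\tfrac12\la P(\sigma-\bar\sigma),\sigma-\bar\sigma\ra\Big]dt.$$
Here $l,b,\sigma$ are evaluated at $(t,\bar Y_t,\hat X^t,u(t))$, and $\hat X$ solves the difference equation
$$\hat X(t)=\bar Y(t)+g(t,\bar Y_t,\hat X^t,u(t)),\qquad\hat X=\phi\ \text{ on }[-\delta,0).$$
\end{cor}

\begin{proof}
In this case $\hat\Delta=[0,\hat D]$ and $\hat X=\bar X+\hat D$. The integrand at $u$ minus the integrand at $\bar u$ equals $\hat\cE+\bar H_z\hat\Delta-\la m,\hat D\ra$. By \eqref{adj} with $\eta=0$ and $\xi=\hat D$, the last two terms cancel after integration. Now use \eqref{MPi}.
\end{proof}

\begin{cor}\label{peng}
Assume (B1)--(B3), and let $g$ be independent of the control. This includes the problem of Lemma \ref{reduction}. If $\bar u$ is optimal, then for every $u\in\cU$, almost everywhere,
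\begin{equation}\label{pengineq}
H(t,\bar Z,u)-\bar H(t)+\tfrac12\big\la P(t)(\sigma(t,\bar Z,u)-\bar\sigma(t)),\,\sigma(t,\bar Z,u)-\bar\sigma(t)\big\ra\ge0.
\end{equation}
\end{cor}

\begin{proof}
By truncation we may assume that $u$ is comparable. Now $D_A=0$ for all $A$. So $\cE_{\{s\}}(t)=0$ for $s\ne t$, and $\cE_{\{t\}}(t)$ is the left side of \eqref{pengineq}. Apply Proposition \ref{variation} with $\vartheta(t)=t$, and localize on progressive sets as in the proof of Theorem \ref{main}(i).
\end{proof}

For convex domains one derivative is enough.

\begin{prop}\label{convex}
Let $U$ be a convex subset of a Euclidean space, and let $\cU$ consist of all $U$-valued processes in $\sL^2$. Assume (B1), (B3) and $E|h(0)|<\infty$. In place of (B2), let $g,b,\sigma,l$ be continuously differentiable in $(z,u)$, and $h$ in $y$, with bounded derivatives. If $\bar u$ is optimal, then for every $v\in U$,
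$$\la\bar H_u(t),v-\bar u(t)\ra\ge0\quad\text{a.e.}$$
\end{prop}

\begin{proof}
Proposition \ref{dual} and Lemma \ref{exact} use only first derivatives. For $u\in\cU$ let $u^\eps:=\bar u+\eps(u-\bar u)$. Lemma \ref{est} gives $\|Y^\eps-\bar Y\|_{\sS^2}+\|Z^\eps-\bar Z\|_2\le C\eps$. The integrand in Lemma \ref{exact} differs from $\eps\la\bar H_u,u-\bar u\ra$ by at most $w_\eps(\|Z^\eps-\bar Z\|+\eps|u-\bar u|)$, where $0\le w_\eps\le C\rho$ and $w_\eps\to0$ in measure. This error contributes $o(\eps)$, and for the same reason so does the terminal term. Hence $E\int_0^T\la\bar H_u,u-\bar u\ra dt\ge0$. Take $u=v$ on an arbitrary progressive set and $u=\bar u$ elsewhere.
\end{proof}

\begin{rmk}
The proof of Lemma \ref{reduction} also works for $C^1$ data, provided that $g^0_x(t,\cdot)$ is continuous uniformly in $t$. Proposition \ref{convex} then gives the inequality of \cite[Theorem 5.3]{Wei}, written in terms of $(p,q)$ as in Remark \ref{weiadj}, with a terminal cost and without (A3).
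\end{rmk}

\section{Examples}
We first check that $P$ is the classical object when there is no delay. Let $g=0$, let $b,\sigma,l$ depend on the state only through $Y(t)=X(t)$, and let $h$ depend only on $Y(T)$. By \eqref{adj}, $m=0$. By It\^o's formula, the adjoint pair of Bismut \cite{Bismut} satisfies \eqref{duality}, so it equals $(p,q)$.

Let $\Phi$ be the fundamental matrix of the linearized equation, and put $\Phi(s,r):=\Phi(s)\Phi(r)^{-1}$. Variation of constants gives $\eta[\chi_ie](s)=\int_0^s\Phi(s,r)e\,d\chi_i(r)$. Both $\Phi$ and $\Phi^{-1}$ belong to every $\sS^a$. Dominated convergence in the definition of $P^k$ therefore yields
$$P(t)=E_t\Big[\Phi(T,t)'\bar h_{yy}\Phi(T,t)+\int_t^T\Phi(s,t)'\bar H_{yy}(s)\Phi(s,t)\,ds\Big]\quad\text{a.e.},$$
where the Hessians are now matrices. This is the solution of the second-order adjoint equation of \cite{Peng}, and Corollary \ref{peng} is Peng's maximum principle.

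Next we show that the echoes can be neither omitted nor linearized.

\begin{prop}\label{counter}
Let $n=d=1$, $T=3$, $\delta=1$, $U=\{0,1\}$, $y_0=0$ and $\phi=0$, and let all progressive controls be admissible. Take constant delays, with $\lambda$ the unit mass at $1$. Let $\psi$ be a smooth function with compact support in $(0,\infty)$, and set
\begin{gather*}
g=u\one_{[0,1)}(t)+\psi(X(t-1))\one_{[1,2)}(t),\qquad b=0,\qquad\sigma=X(t-1)\one_{[2,3]}(t),\\
l=-u\one_{[0,1)}(t),\qquad h=Y(3)^2.
\end{gather*}
Then (B1)--(B3) hold. The control $\bar u=0$ is optimal if and only if $|\psi(1)|\ge1$, and this is exactly when it satisfies \eqref{MPc} for all $u$. It violates \eqref{pengineq} for every $\psi$.
\end{prop}

\begin{proof}
The assumptions hold by Remark 2.1. For any control, $Y=0$ on $[0,2]$. Thus $X=u$ on $[0,1)$, and $X(t)=\psi(1)u(t-1)$ on $[1,2)$. By the It\^o isometry,
$$J(u)=(\psi(1)^2-1)\,E\int_0^1u(t)\,dt,$$
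which gives the criterion for optimality.

At $\bar u=0$ we have $\bar l_z=0$ and $\bar h_y=0$, so $p=q=m=0$ and $H=l$. A ramp that starts after time $2$ does not reach the diffusion by time $3$. Hence $P=2$ a.e.\ on $[2,3]$. For $s<1$ and $u(s)=1$, equation \eqref{frozen} gives $D_{\{s\}}(s)=1$ and $D_{\{s\}}(s+1)=\psi(1)$. Therefore, for almost every such $s$,
$$\cE_{\{s\}}(s)=-1,\qquad\cE_{\{s\}}(s+1)=0,\qquad\cE_{\{s\}}(s+2)=\psi(1)^2.$$
If $s\ge1$ or $u(s)=0$, all the excesses vanish. So \eqref{MPc} says that $\psi(1)^2\ge1$. On the other hand, the left side of \eqref{pengineq} equals $-1$ for $t<1$ and $u=1$.
\end{proof}

\begin{rmk}
In this example $\sigma$ does not contain the control, and yet $P$ is needed. Moreover, the coefficients and all their derivatives at the points $(\bar Z(t),v)$, $v\in U$, do not depend on $\psi$. No condition built from these quantities alone can separate the optimal case from the non-optimal one.
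\end{rmk}

\begin{rmk}
Part (ii) of Theorem \ref{main} does not follow from part (i). Take $T=2$, $\delta=1$, $U=\{0,1\}$, zero initial data, and let $\lambda$ have unit masses at $0$ and $1$. Let $g=u$, $b=\sigma=0$, $h=0$ and $l=-u+2|X(t)-X(t-1)|^2\one_{[1,2]}(t)$. At $\bar u=0$, the sum in \eqref{MPc} equals $u(s)\ge0$. For $u\equiv1$, the integral in \eqref{MPi} equals $-2$.
\end{rmk}

\begin{rmk}
The process $P$ is constructed as a limit with an explicit rate, and we do not derive a backward equation for it in general. The integral principle is proved only for constant delays. State constraints, and delays that depend on the state or the control, are not covered.
\end{rmk}

\end{document}
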